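# A Short Convergence Proof for Parallel Gradient Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of Mangasarian's convergence theorem for parallel gradient distribution. Each of $k$ processors improves a continuously differentiable function in one block of variables, subject to forcing function conditions on its direction and stepsize. For a convex function, the resulting points are averaged with weights bounded away from zero. The theorem asserts that every joint accumulation point of the iterates and directions yields a global minimizer. Our proof uses one convexity inequality to place all iterate-direction pairs in a closed set, and then evaluates the two inequalities defining that set at the accumulation point. The same argument gives stationarity for nonconvex functions when the next iterate is at least as good as every processor's point.

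## 1 Introduction

We consider the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable. In parallel gradient distribution, introduced by Mangasarian [7], each processor owns a block of variables and computes a trial point by moving in that block alone. A synchronization step then forms the next iterate from the trial points. The main result of [7], its Theorem 3.1, treats convex $f$ and synchronization by averaging with weights bounded away from zero. Under forcing function conditions on the directions and stepsizes, it shows that $\bar x$ solves (1) whenever $(\bar x,\bar d)$ is an accumulation point of the iterates and directions. We reprove this theorem with no added assumption.

The proof in [7] sums the decreases obtained by the $k$ processors and shows that the objective values converge. It then takes a limit in the summed stepsize inequalities, reassembles the full directional derivative, and takes another limit in the summed direction inequalities. Our idea is to remove the next iterate from the descent inequality, by replacing its objective value with the constant lower bound $f(\bar x)$. What remains is a closed condition on a single iterate-direction pair, involving a single processor. The accumulation point satisfies this condition too, and the conclusion follows by substitution. We need neither the convergence of the objective values nor any recombination of the blocks.

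The ingredients are classical. Forcing functions are treated by Ortega and Rheinboldt [8]. That descent together with closedness or continuity excludes undesirable accumulation points is the principle of Zangwill [11] and Polak [9]. The convexity inequality below is the one in [7], with all but one of the decreases discarded. Comparing the new iterate with one block's trial point at a time is familiar from the block Jacobi scheme of Grippo and Sciandrone [6] and from maximum block improvement [2]. The lower bound $f(\bar x)$ is a standard device in the analysis of block minimization; see [1]. Related parallel schemes are studied in [3, 4, 5, 10].

The original proof is already short, so the gain is modest: it consists of fewer steps and involves no new convergence principle. We know of no simpler proof of the full theorem. Our line-by-line comparison, however, is with [7] only, and the other attributions rest on our recollection of those works.

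The paper is organized as follows. Section 2 defines forcing functions. Section 3 proves the convex theorem (Theorem 3.1) and derives the nonconvex and partially asynchronous results of [7] (Corollaries 3.1 and 3.2). Section 4 concludes.

We follow the notation of [7]. A vector $x\in R^n$ is split into blocks $x^\ell\in R^{n^\ell}$, $\ell=1,\ldots,k$, and $x^{\bar\ell}$ collects the blocks other than $x^\ell$. Iterations are indexed by $i=0,1,\ldots$. The gradient of $f$ with respect to $x^\ell$ is $\nabla_\ell f$, and $\|\cdot\|$ is the Euclidean norm. For $x,d\in R^n$ we put

$$s_\ell(x,d)=-\nabla_\ell f(x)^Td^\ell .$$

This is a continuous function of $(x,d)$ when $f\in C^1(R^n)$.

## 2 Forcing Functions

Progress in direction and stepsize is measured by functions of the following kind.

**Definition 2.1 Forcing function** *A forcing function is a continuous map $\sigma\colon[0,\infty)\to[0,\infty)$ that vanishes at $0$ and nowhere else.*

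Definition 2.1 of [7] also requires that $\sigma(\zeta_i)\to0$ imply $\zeta_i\to0$ for a specified sequence $\{\zeta_i\}$. For the stepsize condition, [7] imposes this when the directions are bounded. We use neither the extra requirement nor boundedness of the directions, and the proof of the convex theorem in [7] does not use them either. Every forcing function of [7] is a forcing function in our sense.

## 3 Parallel Convergence Theorems

We begin with the convex case, which is Theorem 3.1 of [7].

**Theorem 3.1 Convex parallel convergence theorem** *Let $f\in C^1(R^n)$ be convex, let $\delta>0$, and let $\tau_\ell,\mu_\ell$, $\ell=1,\ldots,k$, be forcing functions. Let $x_0\in R^n$ be arbitrary. At iteration $i$, stop if $\nabla f(x_i)=0$. Otherwise carry out the following steps.*

**Direction:** *Choose $d_i=(d_i^1,\ldots,d_i^k)$ with*

$$s_\ell(x_i,d_i)\ge\tau_\ell(\|\nabla_\ell f(x_i)\|),\qquad \ell=1,\ldots,k. \tag{2}$$

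**Stepsize:** *Choose $\lambda_i^\ell\in R$ so that the trial points $z_{i,\ell}=(x_i^\ell+\lambda_i^\ell d_i^\ell,\ x_i^{\bar\ell})$ satisfy*

$$f(x_i)-f(z_{i,\ell})\ge\mu_\ell(s_\ell(x_i,d_i)),\qquad \ell=1,\ldots,k. \tag{3}$$

**Synchronization:** *Choose weights $\nu_i^\ell\ge\delta$ with $\sum_{\ell=1}^k\nu_i^\ell=1$, and set*

$$x_{i+1}^\ell=x_i^\ell+\nu_i^\ell\lambda_i^\ell d_i^\ell,\qquad \ell=1,\ldots,k. \tag{4}$$

*Then either the algorithm stops at a solution of (1), or $\bar x$ solves (1) for every accumulation point $(\bar x,\bar d)$ of $\{(x_i,d_i)\}$.*

**Proof** Stationary points of a convex function are global minimizers. It therefore suffices to consider an infinite run, fix $\ell$, and show that $\nabla_\ell f(\bar x)=0$.

By (4), $x_{i+1}=\sum_m\nu_i^m z_{i,m}$. Apply convexity, then use (3) for $m=\ell$ and its consequence $f(z_{i,m})\le f(x_i)$ for $m\ne\ell$:

$$f(x_{i+1})\le\sum_{m=1}^k\nu_i^m f(z_{i,m})\le f(x_i)-\delta\,\mu_\ell(s_\ell(x_i,d_i)). \tag{5}$$

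In particular the objective never increases, so $f(\bar x)\le f(x_{i+1})$ for all $i$ by continuity of $f$. Hence, by (2) and (5), every pair $(x,d)=(x_i,d_i)$ satisfies

$$\tau_\ell(\|\nabla_\ell f(x)\|)\le s_\ell(x,d),\qquad \delta\,\mu_\ell(s_\ell(x,d))\le f(x)-f(\bar x). \tag{6}$$

All functions in (6) are continuous, and the first inequality keeps $s_\ell$ in the domain of $\mu_\ell$. Thus (6) defines a closed set, which must contain $(\bar x,\bar d)$. At that point the second inequality gives $s_\ell(\bar x,\bar d)=0$, and the first then gives $\nabla_\ell f(\bar x)=0$. $\square$

If $\{d_i\}$ is bounded, every accumulation point of $\{x_i\}$ is the first component of an accumulation point of $\{(x_i,d_i)\}$, and so solves (1).

The proof also needs (6) only along a subsequence converging to $(\bar x,\bar d)$. At the other iterations it is enough that no trial point be worse than $x_i$. This covers stepsize rules for which $\mu_\ell$ depends on a bound for the directions, since the directions are bounded along such a subsequence.

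In showing stationarity, we used convexity and the form of the trial points only to obtain (5). For best-point synchronization that inequality is immediate.

**Corollary 3.1 Nonconvex and partially asynchronous convergence** *Let $f\in C^1(R^n)$, not necessarily convex, and let $\tau_\ell,\mu_\ell$ be forcing functions. In the algorithm of Theorem 3.1, keep (2), let the $z_{i,\ell}$ be any points satisfying (3), and replace (4) by the following.*

**Synchronization:** *Choose $x_{i+1}$ with*

$$f(x_{i+1})\le\min_{1\le\ell\le k}f(z_{i,\ell}). \tag{7}$$

*Then either the algorithm stops at a stationary point, or $\nabla f(\bar x)=0$ for every accumulation point $(\bar x,\bar d)$ of $\{(x_i,d_i)\}$.*

**Proof** By (7) and (3), the inequality between the outer terms of (5) holds with $\delta=1$ for every $\ell$. The argument following (5) applies unchanged. $\square$

When each trial point comes from one step in its block, this is Corollary 3.1 of [7]. When each processor may take any number of steps, it is Corollary 3.2 of [7]. The remaining parallel result, Theorem 3.2 of [7], is stated there without proof and turns out to be a special case.

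**Corollary 3.2 Convergence under a single forcing condition** *Let $f\in C^1(R^n)$, let $\sigma_1,\ldots,\sigma_k$ be forcing functions, and let $x_0\in R^n$ be arbitrary. At iteration $i$, stop if $\nabla f(x_i)=0$. Otherwise choose trial points with*

$$f(x_i)-f(z_{i,\ell})\ge\sigma_\ell(\|\nabla_\ell f(x_i)\|),\qquad \ell=1,\ldots,k, \tag{8}$$

*and choose $x_{i+1}$ satisfying (7). Then either the algorithm stops at a stationary point, or every accumulation point of $\{x_i\}$ is stationary.*

**Proof** Take $d_i=-\nabla f(x_i)$, $\tau_\ell(t)=t^2$ and $\mu_\ell(t)=\sigma_\ell(\sqrt t)$. Then (2) holds with equality, and (3) is (8). If $\bar x$ is an accumulation point of $\{x_i\}$, then $(\bar x,-\nabla f(\bar x))$ is one of $\{(x_i,d_i)\}$, so Corollary 3.1 applies. $\square$

For $k=1$ and $z_{i,1}=x_{i+1}$, these two corollaries give the serial Theorems 2.1 and 2.2 of [7].

We close the section by showing that neither of the two assumptions behind (5) can simply be dropped.

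**Example 3.1 Weights and convexity** Let $k=n=2$ and $f(u,v)=\frac12(u^2+v^2)+cuv$. The choices $d_i=-\nabla f(x_i)$ and $\lambda_i^\ell=1$ satisfy (2) and (3) with $\tau_\ell(t)=t^2$ and $\mu_\ell(t)=t/2$.

(i) **Weights tending to zero.** Let $c=0$, $x_0=(1,0)$, $\nu_i^1=2^{-i-2}$ and $\nu_i^2=1-\nu_i^1$. Then $f$ is convex, but the iterates converge to the nonstationary point $(\bar u,0)$, where $\bar u=\prod_{i\ge0}(1-2^{-i-2})\ge\frac12$.

(ii) **Averaging without convexity.** Let $c=3$, $x_0=(1,1)$ and $\nu_i^\ell=\frac12$. The iterates alternate between $(1,1)$ and $(-1,-1)$, and neither point is stationary.

In both cases the directions are bounded.

## 4 Conclusion

The convex convergence theorem of [7] follows from the descent inequality (5) for one processor and the closedness of the set (6). The nonconvex results, which use best-point synchronization, need no further limit argument and are obtained with $\delta=1$. As in [7], the conclusions concern accumulation points. They do not assert that such points exist or that the whole sequence converges.
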